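# Sharp limits on identifying dense financial networks from balance sheet totals

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the network model of Gandy and Veraart, interbank liabilities are independent, each is either zero or exponentially distributed, and only their row and column sums are observed. The expectations of these sums are known to leave the link probabilities undetermined. We establish how far this extends from expectations to data. We consider $T$ independent snapshots of the sums in a dense network of $n$ banks, with link-specific parameters in a fixed compact range. There are two thresholds. If $T\le n^{2-\epsilon}$, any two equally tiered models with matching expected totals become indistinguishable after an arbitrarily small fraction of links is modified, provided the range is wide enough. If $T/n^2\to\infty$, the network density can be estimated to within 20%, whatever the range. Consistent estimation over a sufficiently wide range is possible if and only if $T\ge n^{3-o(1)}$, and we find the minimax error up to constants in the exponent. The same threshold governs the prediction of Eisenberg–Noe clearing payments when external liabilities are of order $n$. In particular, $n^{3-\epsilon}$ snapshots can fail to distinguish a system without contagious defaults from one in which 99% of the banks default by contagion.

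**Key words:** Financial network, identifiability, systemic risk, network tomography, minimax lower bound, moment matching.

## 1 Introduction

A stress test of an interbank market takes a matrix of bilateral liabilities as its input. Balance sheets reveal only the row and column sums of this matrix. The rest is supplied by a model, and the choice of model affects how much contagion is predicted (Mistrulli, 2011). It therefore matters whether the model can itself be learned from balance sheets.

Gandy & Veraart (2017) let the liability of bank $i$ to bank $j$ be present with probability $p_{ij}$ and, if present, exponential with rate $\lambda_{ij}$. Their Proposition 3.1 shows that any positive link probabilities can be combined with suitable rates to match any strictly feasible totals in expectation. They conclude that structure has to be imposed on the parameters.

That argument concerns first moments only. Totals are published repeatedly, and their joint distribution does determine every parameter. One snapshot contains $2n$ numbers and there are about $2n^2$ parameters, so one might hope that about $n$ snapshots suffice, and fewer for a single summary such as the density. We show that the true requirement is far larger. Throughout, snapshots are independent, link probabilities stay away from 0 and 1, and rates stay away from 0 and $\infty$.

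We make two contributions. First, we find the number of snapshots needed to learn the model. Table 1 lists the results. For comparison, one fully observed matrix gives the density and the exposure between two groups with error $O(1/n)$.

**Table 1:** Number of snapshots needed. The impossibility statements require a sufficiently wide parameter range.

| Task | Impossible | Possible |
|---|---|---|
| Density to within 20% | $T\le n^{2-\epsilon}$ | $T/n^2\to\infty$ |
| Density or exposure between two groups, consistently | $T\le n^{3-\epsilon}$ | $T\ge n^{3-o(1)}$ |
| One link probability, consistently | $T=O(n^3)$ | $T/n^3\to\infty$ |

Second, we show that the cubic threshold applies to stress testing. Below it, two hierarchical models can produce indistinguishable balance sheets and opposite outcomes. Above it, clearing payments can be predicted when external liabilities are at least of order $n$. The lower bounds hold for all procedures, regardless of prior or computing time.

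Reconstruction methods commonly take the level of sparsity as an input (Mastromatteo et al., 2012); see Squartini et al. (2018) for a survey. Our results quantify the cost of replacing this input by data on the totals.

Inferring independent flows from repeated aggregates is known as network tomography (Vardi, 1996; Cao et al., 2000). Singhal & Michailidis (2007) and Chen et al. (2010) give conditions under which the flow distributions are identified up to shifts, and Lev-Ari et al. (2020) estimate Poisson rates from higher cumulants. This is the closest earlier work, and our Proposition 2.1 is a simple instance of its ideas. These identifiability results concern a fixed network. We are not aware of earlier matching bounds on how the number of snapshots must grow with $n$. Tseng (2026) studies a different observation scheme, aggregated relational data from a single network.

The use of moment-matching priors for lower bounds and polynomial approximation for upper bounds goes back to Lepski et al. (1999) and Cai & Low (2011); see also Wu & Yang (2016). There, each parameter has its own noisy observation. Here, $n(n-1)$ liabilities share $2n$ observations, and the priors must not be given away by the expected totals. We deal with the first difficulty by combining the cycle moves of Gandy & Veraart (2017) with the replacement method of Lindeberg (1922). We deal with the second through a common critical point of all the higher cumulants.

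## 2 The model and the observations

### 2.1 Repeated snapshots

Let $\mathcal E=\{(i,j):1\le i,j\le n,\ i\ne j\}$. The liabilities matrix $L$ has zero diagonal and independent entries. For $e\in\mathcal E$, the entry $L_e$ is zero with probability $1-p_e$ and otherwise exponential with rate $\lambda_e$. We write $\theta_e=(p_e,\lambda_e)$ and $x_e=\mathbb E L_e=p_e/\lambda_e$. For $K>2$ let
$$\Theta_n(K)=\{\theta:\ 1/K\le p_e\le 1-1/K,\ \ 1/K\le\lambda_e\le K\ \ \forall e\in\mathcal E\}.$$

A *snapshot* is the vector $Y=(l,a)\in\mathbb R^{2n}$ of row sums $l$ and column sums $a$. Thus $Y=\sum_e L_ev_e$, where $v_{ij}$ has ones in the positions of $l_i$ and $a_j$ and zeros elsewhere. We observe the snapshots of $T$ independent matrices $L^1,\dots,L^T$ with the same $\theta$.

In a *hierarchical model*, $\theta$ is drawn once from a prior $\Pi$. We denote the resulting law of the $T$ snapshots by $\mathbb P^T_\Pi$, and total variation distance by $\mathrm{TV}$. The notation $T\ge n^{3-o(1)}$ means $\liminf \log T/\log n\ge3$. Constants $C$ may change from line to line. They never depend on $n$, $T$ or the polynomial degree parameter $k$.

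Our main targets are the *density* and the *exposure* between two sets of banks,
$$\bar p=\frac1{n(n-1)}\sum_{e\in\mathcal E}p_e,\qquad \bar x(I,J)=\frac1{n^2}\sum_{i\in I,\,j\in J}x_{ij}.$$

### 2.2 Identifiability

For one entry put $\mu=1/\lambda$ and $\nu=(1-p)/\lambda=\mu-x$. Its moment generating function is $(1-\nu t)/(1-\mu t)$. Hence its $r$th cumulant is $(r-1)!\,\kappa_r$, where
$$\kappa_r=\mu^r-\nu^r. \tag{1}$$

**Proposition 2.1** (Identifiability). *If all $p_e\in(0,1)$, the law of $Y$ determines $\theta$. Moreover, $p$ and $x$ are real analytic functions of $(\kappa_2,\kappa_3)$ on the open set $\{\kappa_2>0,\ \kappa_3>\kappa_2^{3/2}\}$.*

Proofs are in Appendix A unless stated otherwise. Since the model is identifiable, any extension of the result of Gandy and Veraart beyond expectations has to restrict $T$.

## 3 The number of snapshots needed

### 3.1 The quadratic threshold

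Fix $g\ge1$. An *array* is a $g\times g$ matrix $\vartheta$ of pairs $(p,\lambda)\in(0,1)\times(0,\infty)$. Its *expected totals* are the row and column sums of the $g\times g$ matrix of means $p/\lambda$. For $n$ divisible by $g$, split the banks into $g$ tiers of equal size. The *tiered model* defined by $\vartheta$ gives each liability the parameters indexed by the tiers of its debtor and creditor.

**Theorem 3.1** (Indistinguishable perturbations). *Let $\theta^0,\theta^1$ be the tiered models defined by two arrays with the same expected totals, and let $\epsilon,\eta\in(0,1)$. There are a constant $K$ and priors $\Pi^0,\Pi^1$ on $\Theta_n(K)$ such that, as $n\to\infty$:*

*(i) for $b=0,1$, with $\Pi^b$-probability tending to one, $\theta$ differs from $\theta^b$ in at most $\eta n^2$ entries and $\sum_e|x_e-x^b_e|\le\eta n^2$;*

*(ii) $\mathrm{TV}(\mathbb P^T_{\Pi^0},\mathbb P^T_{\Pi^1})\to0$ if $T\le n^{2-\epsilon}$.*

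**Example 3.2.** Take $g=1$ and the parameters $(0.01,0.01)$ and $(0.99,0.99)$. Then a network with density close to 1% cannot be told from one with density close to 99%. With $g=2$, a system with about 99% of its lending inside the tiers cannot be told from one with about 99% between them.

The exponent 2 cannot be increased, because the next result separates the first pair of models in this example for every $K$.

**Theorem 3.3** (Approximate density). *For every $K>2$ there is an estimator $\hat p$ such that, if $T/n^2\to\infty$,*
$$\sup_{\theta\in\Theta_n(K)}\mathbb P_\theta\big(|\hat p/\bar p-1|>0.2\big)\to0 .$$

### 3.2 The cubic threshold

For a target $f(\theta)$ let $R_f=\inf_{\hat f}\sup_{\theta\in\Theta_n(K)}\mathbb E_\theta|\hat f-f(\theta)|$, where $\hat f$ ranges over all estimators based on the $T$ snapshots. For $1\le T\le n^3$ put
$$H=\frac{n^3\log n}{T},\qquad \Lambda=\frac{\log n}{\log H}.$$
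For large $n$ we have $1/4\le\Lambda\le\log n/\log\log n$.

**Theorem 3.4** (Minimax error). *Fix $K\ge33$. Let $f=\bar p$, or let $f=\bar x(I,J)$ for disjoint sets $I,J$ of $\lfloor n/5\rfloor$ banks each. There is a constant $C=C(K)$ such that, for all large $n$ and all $1\le T\le n^3$,*
$$e^{-C\Lambda}\le R_f\le Ce^{-\Lambda/C}. \tag{2}$$
*Consequently $R_f\to0$ if and only if $T\ge n^{3-o(1)}$. For a single link, $R_{p_{12}}\to0$ if and only if $T/n^3\to\infty$.*

Even at $T=n^3$, the error in (2) decays more slowly than any power of $n$.

## 4 Constructions

### 4.1 Hiding the parameters of a block

Fix $\delta>0$ and a *background* set $\mathcal B$ of at least $\delta n$ banks. A *block* is a $g\times g$ submatrix whose rows and columns belong to $2g$ distinct banks outside $\mathcal B$. Choose $N$ blocks without common entries. Outside the blocks set
$$p_{ij}=\tfrac12,\qquad \lambda_{ij}=\begin{cases}2,&i,j\in\mathcal B,\\ 1,&\text{otherwise.}\end{cases} \tag{3}$$
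For a distribution $\pi$ on arrays, let $\Pi(\pi)$ be the prior that draws the parameters of the blocks independently from $\pi$.

Let $\mathcal P_k$ be the space of functions of an array that are polynomials of degree at most $6k$ in the quantities $\kappa_2,\dots,\kappa_{13}$ of its entries. The means $\kappa_1$ are not among the variables.

**Proposition 4.1** (Block replacement). *Let $D$ be a compact set of arrays with common expected totals. Put $d=3$ if the variance of each entry is constant on $D$, and $d=2$ otherwise. Suppose that distributions $\pi^0,\pi^1$ on $D$ give the same integral to every function in $\mathcal P_k$. Then, for $n\ge C$ and $T\le n^6$,*
$$\mathrm{TV}\big(\mathbb P^T_{\Pi(\pi^0)},\mathbb P^T_{\Pi(\pi^1)}\big)\le N\Bigg[\bigg(\sum_{j>k}\frac{(CT/n^d)^j}{j!}\bigg)^{1/2}+\frac{CT}{n^6}\Bigg], \tag{4}$$
*where $C$ depends only on $D$ and $\delta$.*

The proof is in Appendix B. It shows that cycles through the background effectively add independent Gaussian noise, with variance of order $n$, to each entry of a block.

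Since $N\le n^2$, we obtain for fixed $\epsilon>0$:
$$T\le n^{d-\epsilon},\quad k=\lceil6/\epsilon\rceil\quad\Longrightarrow\quad \mathrm{TV}\big(\mathbb P^T_{\Pi(\pi^0)},\mathbb P^T_{\Pi(\pi^1)}\big)=O(1/n). \tag{5}$$

### 4.2 A block with constant variances

For $u\in[1/4,3/4]$ consider the array with
$$\text{means }\begin{pmatrix}u&1-u\\1-u&u\end{pmatrix},\qquad \text{variances }\begin{pmatrix}4&1\\1&4\end{pmatrix}. \tag{6}$$
By (1), an entry with mean $x$ and variance $\kappa_2$ has
$$\mu=\tfrac12(\kappa_2/x+x),\qquad \nu=\tfrac12(\kappa_2/x-x),\qquad p=\frac{2x^2}{\kappa_2+x^2}. \tag{7}$$
The two link probabilities in (6) are therefore
$$p_1(u)=\frac{2u^2}{4+u^2},\qquad p_2(u)=\frac{2(1-u)^2}{1+(1-u)^2}.$$
They lie in $[2/65,18/25]$, and all values of $\mu$ lie in $[1,9]$. Hence the priors built from these arrays are supported on $\Theta_n(33)$, and Proposition 4.1 applies with $d=3$.

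The variances are chosen so that, after analytic continuation to $u=2$, all four values of $\nu$ vanish. Every cumulant of order at least two has a critical point there, whereas the mean does not. This leads to the following lemma.

**Lemma 4.2** (Moment matching). *Let $f$ be one of the functions $u$, $p_1$ and $p_1+p_2$. For every $k\ge1$ there are distributions $\pi^0,\pi^1$ on the arrays (6) that agree on $\mathcal P_k$ and satisfy $\int f\,d\pi^1-\int f\,d\pi^0\ge C^{-k}$.*

We place the blocks as follows. For $\beta\in(0,1/5]$ take disjoint ordered groups $I_1,I_2,J_1,J_2$ of $m=\lfloor\beta n\rfloor$ banks, and let $\mathcal B$ contain the other banks. For $1\le i,j\le m$, form a block from the rows of the $i$th banks of $I_1,I_2$ and the columns of the $j$th banks of $J_1,J_2$. We call this the *four-group arrangement*. Liabilities from $I_1$ to $J_1$ have mean $u$, where $u$ is the parameter of their block.

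### 4.3 Estimators

From six matrices form $Z=2L^1-L^2-L^3$ and $Z'=2L^4-L^5-L^6$. Their row sums $U,U'$ and column sums $V,V'$ are observable. Define
$$S^{(2)}_{ij}=\frac{U_iV_j}6,\qquad S^{(3)}_{ij}=\frac{(U_i^2-U_i'^2)V_j}{12},\qquad S^{(4)}_{ij}=\frac{(U_i^2-U_i'^2)(V_j^2-V_j'^2)}{12}.$$
Let $\chi(e,e')$ be 1 if $e=e'$, $1/n$ if $e\neq e'$ share a row or a column, and $1/n^2$ otherwise. Then $\sum_{e'}\chi(e,e')\le4$.

**Lemma 4.3** (Cumulant statistics). *The means of $S^{(2)}_e,S^{(3)}_e,S^{(4)}_e$ are $\kappa_2$, $\kappa_3$ and $18\kappa_4+12\kappa_2^2$, evaluated at $\theta_e$. Uniformly on $\Theta_n(K)$,*
$$|\mathrm{Cov}(S^{(r)}_e,S^{(r')}_{e'})|\le Cn^{(r+r')/2}\chi(e,e').$$

**Lemma 4.4** (Entrywise estimators). *Let $f\in\{p,x\}$, let $n$ be large and let $1\le T\le n^3$. There are estimators $\hat f_e$ such that, uniformly on $\Theta_n(K)$,*
$$|\mathbb E\hat f_e-f_e|\le Ce^{-\Lambda/C},\qquad |\mathrm{Cov}(\hat f_e,\hat f_{e'})|\le\sqrt n\,\chi(e,e').$$

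These estimators are noisy individually, but their averages over a column or over the whole matrix have small variance.

## 5 Applications to stress testing

### 5.1 Clearing

We stress the most recent network $L=L^T$. The external assets $a^{(e)}\ge0$, the external liabilities $l^{(e)}>0$ and the shock $s\in[0,1]^n$ are deterministic and known. Put $l^{\rm all}=l+l^{(e)}$. For a matrix $M$ define
$$\Phi_M(c)_j=\min\Big\{l_j^{\rm all},\ \Big(s_ja_j^{(e)}+\sum_iM_{ij}\,c_i/l_i^{\rm all}\Big)^+\Big\}.$$
The map $\Phi_L$ is monotone, and it is an $\ell^1$ contraction with constant $\max_i l_i/l_i^{\rm all}$. Its fixed point $c^\star$ is the clearing vector of Eisenberg & Noe (2001), without default costs.

Bank $j$ defaults if $c_j^\star<l_j^{\rm all}$. The default is *fundamental* if $s_ja_j^{(e)}+a_j<l_j^{\rm all}$, and *contagious* otherwise.

### 5.2 Indistinguishable systems with opposite outcomes

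**Theorem 5.1** (Undetectable contagion). *Let $\epsilon\in(0,1)$, $\beta\in(0,1/5]$ and $T\le n^{3-\epsilon}$. There are priors $\Pi^0,\Pi^1$ on $\Theta_n(33)$ with $\mathrm{TV}(\mathbb P^T_{\Pi^0},\mathbb P^T_{\Pi^1})\to0$, and a common choice of $s$, of $l_j^{(e)}=n$ and of $a_j^{(e)}\le2n$, such that with probability tending to one:*

*(i) under both priors, all banks are solvent before the shock and exactly $\lfloor\beta n\rfloor$ default fundamentally;*

*(ii) under $\Pi^0$ there is no contagious default;*

*(iii) under $\Pi^1$ there are at least $(1-2\beta)n$ contagious defaults.*

*Moreover, no predictor $\hat c$ based on the snapshots satisfies $n^{-2}\|\hat c-c^\star\|_1\to0$ in probability under both priors.*

Taking $\beta=0.005$ gives the example in the abstract. Any forecast of whether contagion occurs is then wrong with probability at least $1/2-o(1)$ under one of the two models. The capital of the banks is placed near a critical level, with a relative margin that depends on $\epsilon$ and $\beta$ but not on $n$.

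### 5.3 Predicting the clearing payments

**Theorem 5.2** (Prediction). *Fix $K>2$ and suppose $T\ge n^{3-o(1)}$. There is a predictor $\hat c$ with $n^{-2}\|\hat c-c^\star\|_1\to0$ in probability, uniformly over $\theta\in\Theta_n(K)$ and over all $s,a^{(e)},l^{(e)}$ with $\min_jl_j^{(e)}\ge n/K$.*

The error is thus negligible relative to total interbank lending, which is of order $n^2$.

## 6 Conclusion

For tiered models, the non-identifiability found by Gandy & Veraart (2017) survives, up to small perturbations, until about $n^2$ snapshots are available. Consistent inference about the density, group exposures and clearing payments takes about $n^3$. This supports their view that structure must be supplied from outside. A correctly specified low-dimensional model may be learned much faster, but Theorem 3.1 shows that the conclusions can be reversed by misspecifying a small fraction of the links.

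Our results are asymptotic, and the constants have not been optimised. The upper bounds use the exponential form of the weights. Networks with vanishing link probabilities and serially dependent snapshots are not covered.

## A Proofs

*Proof of Proposition 2.1.* Row $i$ and column $j$ share only the entry $L_{ij}$. Hence $\mathrm{Cov}(l_i,a_j)=\kappa_2$, and the joint cumulant of $(l_i,l_i,a_j)$ is $2\kappa_3$. With $q=1-p$,
$$\kappa_3^2/\kappa_2^3=(1-q^3)^2/(1-q^2)^3 .$$
The logarithmic derivative of this ratio is $6q(1-q)/((1-q^2)(1-q^3))>0$. The ratio therefore maps $(0,1)$ onto $(1,\infty)$ with an analytic inverse. Finally, $\mu^2=\kappa_2/(1-q^2)$ and $x=p\mu$. □

*Proof of Theorem 3.1.* Let $k=\lceil6/\epsilon\rceil$. Let $D_\infty$ be the set of all arrays with the given expected totals. Parametrise it by $(x,\mu)$, where $x$ lies in the relatively open polytope $\mathcal X$ of positive matrices with these totals, and $\mu_e>x_e$ for each entry. Functions in $\mathcal P_k$ are polynomials in $(x,\mu)$.

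We first show that any $F\in\mathcal P_k$ that is bounded on $D_\infty$ is constant there. For fixed $x\in\mathcal X$, the polynomial $\mu\mapsto F(x,\mu)$ is bounded on a translated orthant, so it is constant on all of $\mathbb R^{g\times g}$. Let $\Delta$ have zero row and column sums. For small $t$ it follows that
$$F(x+t\Delta,\mu)=F(x+t\Delta,x).$$
On the right, the variables of $F$ take the values $\kappa_r=x_e^r-(-t\Delta_e)^r$ with $r\ge2$. Their derivatives vanish at $t=0$. So all derivatives of $F$ along $\mathcal X$ vanish, and $F$ is constant.

Let $1,F_1,\dots,F_q$ be a basis of the restriction of $\mathcal P_k$ to $D_\infty$, and let $\Gamma=(F_1,\dots,F_q)$. Every nonzero linear combination of the $F_j$ is unbounded. Hence the convex hull of $\{\Gamma(\vartheta)-\Gamma(\vartheta'):\vartheta,\vartheta'\in D_\infty\}$ lies in no half-space, and so equals $\mathbb R^q$.

Let $\vartheta^0,\vartheta^1$ be the given arrays and let $\delta\in(0,1)$. By the previous paragraph there are finitely supported distributions $\rho^0,\rho^1$ on $D_\infty$ with
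$$\int\Gamma\,d\rho^0-\int\Gamma\,d\rho^1=\frac{1-\delta}\delta\big(\Gamma(\vartheta^1)-\Gamma(\vartheta^0)\big).$$
Let $\pi^b$ choose $\vartheta^b$ with probability $1-\delta$ and otherwise draw from $\rho^b$. Then $\pi^0$ and $\pi^1$ agree on $\mathcal P_k$. Their supports are finite, so some $K$ accommodates both them and (3).

Form $\lfloor(1-\delta)n/g\rfloor$ disjoint teams, each with one bank from every tier, and put the other banks in $\mathcal B$. Each ordered pair of distinct teams defines a block. With $\Pi^b=\Pi(\pi^b)$, part (ii) follows from (5).

At most $(2\delta+o(1))n^2$ entries lie outside the blocks. By the law of large numbers, at most $4\delta n^2$ entries differ from $\theta^b$, with probability tending to one. Every mean is at most the maximum of $1/2$ and the largest expected total of the arrays. This bound does not depend on $\delta$, so a small $\delta$ gives (i). □

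*Proof of Lemma 4.2.* By (7), the two types of entry have
$$(\mu,\nu)=\Big(\frac2u+\frac u2,\ \frac2u-\frac u2\Big),\qquad (\mu,\nu)=\frac12\Big(\frac1{1-u}+1-u,\ \frac1{1-u}-1+u\Big).$$
In both cases $\nu=0$ and $d\mu/du=0$ at $u=2$. By (1), every $F\in\mathcal P_k$ is a rational function of $u$ with $F'(2)=0$. Its poles lie in $\{0,1,\infty\}$ and have order at most $q=78k$. Thus $(u(1-u))^qF(u)$ is a polynomial of degree at most $3q$.

We use Bernstein's growth inequality in the following form. A polynomial $Q$ of degree at most $j$ satisfies $|Q(z)|\le C^j\max_{[1/4,3/4]}|Q|$ for complex $|z|\le3$. Put $E=\max_{[1/4,3/4]}|F-f|$.

For $f=u$, apply the inequality to $(u(1-u))^q(F-u)$. On the circle $|z-2|=1/2$ we have $|z(1-z)|\ge3/4$, so $|F(z)-z|\le C^kE$ there. Cauchy's estimate gives $1=|F'(2)-1|\le2C^kE$.

For $f=p_1$ or $f=p_1+p_2$, apply it to
$$Q(u)=(u(1-u))^q(4+u^2)(1+(1-u)^2)(F(u)-f(u)),$$
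a polynomial of degree at most $3q+4$. At $u=2\mathrm i$ only the term coming from $p_1$ survives, and $|Q(2\mathrm i)|=8(2\sqrt5)^{q+1}\ge1$. Hence $1\le C^kE$.

In each case the uniform distance from $f$ to $\mathcal P_k$ is at least $C^{-k}$. The Hahn–Banach and Riesz theorems give a signed measure of norm one that annihilates $\mathcal P_k$ and integrates $f$ to this distance. Since $1\in\mathcal P_k$, its positive and negative parts each have mass $1/2$. Doubling them gives $\pi^1$ and $\pi^0$. □

*Proof of Lemma 4.3.* The entries of $Z$ are independent and centred. Their cumulants of orders two, three and four are $6\kappa_2$, $12\kappa_3$ and $108\kappa_4$. As $U_i$ and $V_j$ share only $Z_{ij}$,
$$\mathbb EU_iV_j=6\kappa_2,\quad \mathbb EU_i^2V_j=12\kappa_3,\quad \mathrm{Cov}(U_i^2,V_j^2)=\mathrm{Var}(Z_{ij}^2)=108\kappa_4+72\kappa_2^2 .$$
This gives the means.

The eighth moments of $U_i$ and $V_j$ are $O(n^4)$. Hölder's inequality gives $\mathbb E(S_e^{(r)})^2\le Cn^r$, which settles the case $e=e'$.

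Now let $e=(i,j)$ and $e'=(i',j')$ be distinct. Given the entries of $Z,Z'$ on which both statistics depend, the statistics are independent. By the Cauchy–Schwarz inequality it suffices to show that the conditional expectation of $S_e^{(r)}$ has second moment at most $Cn^r\chi(e,e')$. Conditioning additionally on position $(i,j)$ can only increase this moment.

Conditioning on a set of positions that includes $(i,j)$ restricts the sums $U_i,U_i',V_j,V_j'$ in the formula for $S_e^{(r)}$ to those positions. Indeed, the omitted parts are independent and centred, and their variances cancel in the differences of squares. If $e,e'$ share a row, the column sums reduce to one term, and the second moment is $O(n^{r-1})$. The same bound holds for a shared column. Otherwise only the positions $(i,j),(i,j'),(i',j)$ remain, and the second moment is $O(1)\le Cn^{r-2}$. □

*Proof of Theorem 3.3.* Put $y=x^2/\kappa_2=p/(2-p)$. From (7),
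$$\frac{\kappa_4}{\kappa_2^2}=\frac{y^{-1}+y}2,\qquad \frac{16\kappa_3^2}{\kappa_2^3}=\frac9y+6y+y^3 .$$
Therefore
$$\psi:=\frac{18\kappa_4}{\kappa_2^2}-\frac{16\kappa_3^2}{\kappa_2^3}=3y-y^3,\qquad \frac\psi p=\frac{(3-y^2)(1+y)}2\in[1.5,\,2.14].$$
The average $\bar\psi$ over $\mathcal E$ thus satisfies $0.55\,\bar\psi/\bar p\in[0.82,1.18]$. Since $\bar p\ge1/K$, it suffices to estimate $\bar\psi$ consistently.

Split the data into three batches of $\lfloor T/18\rfloor$ sextuples, and denote batch averages by $\bar S^{(r)}_{e,1},\bar S^{(r)}_{e,2},\bar S^{(r)}_{e,3}$. Let $\tilde\kappa_e$ be $\bar S^{(2)}_{e,1}$ truncated to the range of $\kappa_2$ on $\Theta_n(K)$. Put
$$\hat\psi_e=\bar S^{(4)}_{e,2}/\tilde\kappa_e^2-12-16\,\bar S^{(3)}_{e,2}\bar S^{(3)}_{e,3}/\tilde\kappa_e^3 .$$

Condition on the first batch. The bias is at most $C|\tilde\kappa_e-\kappa_2(\theta_e)|$, whose expectation is $O(n/\sqrt T)$. By Lemma 4.3, the first terms at $e$ and $e'$ have covariance $O(n^4/T)\chi(e,e')$, and the last terms have covariance $O(n^3/T+n^6/T^2)\chi(e,e')$. So the average of the $\hat\psi_e$ has conditional variance $O(n^2/T+n^4/T^2)$, which tends to zero. □

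*Proof of Lemma 4.4.* Let $k=\lfloor\Lambda/4\rfloor$. If $k=0$, take $\hat f_e=0$. Otherwise $H\le n^{1/4}$, so $T\ge n^{11/4}$.

We use the Bernstein–Walsh–Siciak theorem (Siciak, 1962): a function that is real analytic near a compact subset of $\mathbb R^2$ can be approximated uniformly on that set, with error at most $Ce^{-k/C}$, by a polynomial of degree at most $k$. By Proposition 2.1 this applies to $f$ on the range of $(\kappa_2,\kappa_3)$. That range contains a fixed square, on which the approximating polynomial $P$ is bounded by $C$. Applying Bernstein's growth inequality and Cauchy's estimate in each variable shows that the absolute values of the coefficients of $P$ sum to at most $C^k$.

Split the data into $k$ batches of $\lfloor T/(6k)\rfloor$ sextuples. In each monomial of $P$, replace the $j$th factor by the average of $S_e^{(2)}$ or $S_e^{(3)}$, as appropriate, over the $j$th batch. This defines an unbiased estimator $\hat f_e$ of $P(\kappa_2,\kappa_3)$, which proves the bias bound.

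Consider two estimated monomials at $e$ and $e'$, padded to length $k$ with factors equal to 1. Their covariance has the form
$$\prod_{j\le k}(m_jm_j'+\gamma_j)-\prod_{j\le k}m_jm'_j .$$
Here the means satisfy $|m_j|,|m_j'|\le C$. Since $k\le\log n$, Lemma 4.3 gives $|\gamma_j|\le CH\chi(e,e')$. Telescoping and summing over the monomials yields
$$|\mathrm{Cov}(\hat f_e,\hat f_{e'})|\le(CH)^k\chi(e,e').$$
As $H\ge\log n$, for large $n$ we have $(CH)^k\le H^{2k}\le\sqrt n$. □

*Proof of Theorem 3.4.* For the upper bound, average the estimators of Lemma 4.4. The bias is at most $Ce^{-\Lambda/C}$. The standard deviation is $O(n^{-3/4})$, which is smaller because $\Lambda=o(\log n)$.

For the lower bound, use the four-group arrangement with $\beta=1/5$. For the exposure take $I_1=I$ and $J_1=J$. Let $k=\lceil12\Lambda\rceil\le16\Lambda$. Apply Lemma 4.2 to $p_1+p_2$ for the density and to $u$ for the exposure, and put $\Pi^b=\Pi(\pi^b)$. The prior means of the target then differ by some $G\ge e^{-C\Lambda}$.

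The target lies in $[0,1]$ under both priors. Truncating an arbitrary estimator to $[0,1]$ and comparing its two expectations gives
$$G\le2R_f+\mathrm{TV}(\mathbb P^T_{\Pi^0},\mathbb P^T_{\Pi^1}). \tag{8}$$
Put $z=CT/n^3=C\log n/H$, with $C$ from (4). For large $n$ we have $ez/k\le eC\log H/(12H)\le H^{-1/2}\le1/2$. Hence
$$\sum_{j>k}\frac{z^j}{j!}\le\sum_{j>k}\Big(\frac{ez}k\Big)^j\le H^{-k/2}\le n^{-6}.$$
By (4), the total variation distance is $O(1/n)=o(G)$. This proves (2). The consistency criterion follows because $R_f$ is nonincreasing in $T$ and, for $T\le n^3$, we have $\Lambda\to\infty$ exactly when $T\ge n^{3-o(1)}$.

Now consider $p_{12}$. If $T/n^3\to\infty$, the averages of $S^{(2)}_{12}$ and $S^{(3)}_{12}$ are uniformly consistent by Lemma 4.3. Projecting them onto the range of $(\kappa_2,\kappa_3)$ and applying Proposition 2.1 gives a consistent estimator.

Conversely, suppose that $T\le Mn^3$ along a subsequence. Use a single block (6) with upper left entry $(1,2)$, and apply Lemma 4.2 to $p_1$. The gap $G$ is at least $C^{-k}$, whereas the series in (4) decays faster than any exponential in $k$. For a large fixed $k$, inequality (8) bounds $R_{p_{12}}$ away from zero. □

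*Proof of Theorem 5.1.* Apply Lemma 4.2 with $f=u$ and $k=\lceil6/\epsilon\rceil$, and use the four-group arrangement. Indistinguishability follows from (5). Let $u_b=\int u\,d\pi^b$ and put
$$\Delta=u_1-u_0>0,\qquad z_*=\frac2{3-\beta},\qquad \xi=\frac{\beta\Delta}{100}.$$
None of these depends on $n$. Set $s_j=0$ on $I_1$ and $s_j=1$ elsewhere. Set $a_j^{(e)}=(1+w_j)n$, where
$$w_j=\begin{cases}1,&j\in I_1\cup J_2,\\ \beta z_*(u_0+u_1)/2,&j\in J_1,\\ \beta z_*/2+\beta^2\Delta/20,&j\in I_2\cup\mathcal B.\end{cases}$$

Fix a row or column and one of the five sets $I_1,I_2,J_1,J_2,\mathcal B$. No two of the corresponding entries lie in the same block, so they are independent under either hierarchical model. By Bernstein's concentration inequality and a union bound, all such partial sums are within $n^{2/3}$ of their expectations, with probability tending to one. We work on this event.

Every bank has $a_j-l_j=o(n)$, and banks outside $\mathcal B$ have $l_j^{\rm all}=(3/2+o(1))n$. The net worth before the shock is $(w_j+o(1))n$. Denote the net worth after the shock by $\tilde w_j$. It equals $(-1+o(1))n$ on $I_1$ and is unchanged elsewhere. This proves (i).

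The unpaid fractions $z_j=1-c_j^\star/l_j^{\rm all}$ form the fixed point of the monotone map
$$\Psi(z)_j=\Big(\sum_iL_{ij}z_i-\tilde w_j\Big)^+\Big/\,l_j^{\rm all}$$
on $[0,1]^n$. Its iterates converge from every starting point. Thus $\Psi(y)\le y$ implies $z\le y$, and $\Psi(y)\ge y$ implies $z\ge y$. Note that $z_*=\frac23(1+\beta z_*/2)$.

Under $\Pi^0$ take $y=(z_*+\xi)\mathbf 1_{I_1}$. On $I_1$ we have $\Psi(y)_j=z_*+\beta\xi/3+o(1)<y_j$. Up to $o(1)$, the loss $n^{-1}\sum_iL_{ij}y_i$ of any other bank is

- $\beta u_0(z_*+\xi)$ on $J_1$,
- at most $\beta$ on $J_2$,
- $\beta(z_*+\xi)/2$ on $I_2\cup\mathcal B$.

Each is strictly less than $w_j$. Hence $\Psi(y)\le y$, which proves (ii).

Under $\Pi^1$ take $y=(z_*-\xi)\mathbf 1_{I_1}+(\beta\Delta/5)\mathbf 1_{J_1}$. On $I_1$ we have $\Psi(y)_j\ge z_*-\beta\xi/3-o(1)>y_j$. On $J_1$, since $z_*\ge2/3$,
$$\Psi(y)_j\ge\tfrac23\beta\big(z_*\Delta/2-u_1\xi\big)-o(1)>\beta\Delta/5 .$$
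So $z\ge y$, and all of $J_1$ defaults. For $j\in I_2\cup\mathcal B$,
$$n^{-1}\sum_iL_{ij}z_i\ge\beta(z_*-\xi)/2+\beta^2\Delta/10-o(1)>\tilde w_j/n .$$
These banks default too, which proves (iii).

Finally, the total unpaid amount divided by $n^2$ is at most $\frac32\beta(z_*+\xi)+o(1)$ under $\Pi^0$. It is at least $\frac32\beta(z_*-\xi+\beta\Delta/5)-o(1)$ under $\Pi^1$. These bounds are separated and $l^{\rm all}$ is observed, so a consistent predictor would distinguish the two models. □

*Proof of Theorem 5.2.* By discarding old snapshots we may assume $T\le n^3$. Split the first $T-1$ snapshots into $q=\lceil\log n\rceil$ equal batches, discarding any remainder. Each batch has size $n^{3-o(1)}$. Let $\hat X^t$ be the estimate of $X=(x_{ij})$ obtained from batch $t$ by Lemma 4.4, with zero diagonal. Put
$$\hat c^0=\Phi_0(0),\qquad \hat c^t=\Phi_{\hat X^t}(\hat c^{t-1}),\qquad \hat c=\hat c^q .$$

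With probability tending to one, all $l_i$ and $a_i$ are at most $2Kn$, and
$$\sup_{y\in[0,1]^n}\|(L-X)^\top y\|_1\le Cn^{3/2}.$$
The last bound follows from Bernstein's concentration inequality for $y^\top(L-X)y'$ and a union bound over $y\in\{0,1\}^n$ and $y'\in\{-1,1\}^n$.

On this event $\Phi_L$ contracts by the factor $\gamma=2K^2/(2K^2+1)$, and $\|\hat c^0-c^\star\|_1\le2Kn^2$. With $y^t_i=\hat c^t_i/l_i^{\rm all}\in[0,1]$,
$$\|\hat c^t-c^\star\|_1\le\gamma\|\hat c^{t-1}-c^\star\|_1+Cn^{3/2}+\|(\hat X^t-X)^\top y^{t-1}\|_1 .$$
The vector $y^{t-1}$ is independent of $\hat X^t$. By Lemma 4.4, the last term has expectation at most $Cn^2(e^{-\Lambda'/C}+n^{-1/4})$, where $\Lambda'\to\infty$ is the value of $\Lambda$ for one batch. Iterating the inequality and applying Markov's inequality completes the proof. □

## B Gaussian noise along cycles

This appendix proves Proposition 4.1. We use the following consequence of Taylor's formula. If a signed measure $\rho$ has vanishing moments of orders $0,\dots,13$, and $f$ is a density with 14 integrable derivatives, then
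$$\|\rho*f\|_1\le\frac{\|f^{(14)}\|_1}{14!}\int y^{14}\,d|\rho|(y). \tag{9}$$
The letter $\zeta$, with or without indices, denotes independent standard normal variables.

### B.1 A sum of uniform variables has an approximate Gaussian component

**Lemma B.1.** *There is $\tau>0$ such that, for large $M$, the sum of $M$ independent uniform variables on $(0,1)$ is within total variation $CM^{-6}$ of $W+\sqrt{\tau\lfloor M/2\rfloor}\,\zeta$, for some $W$ independent of $\zeta$.*

*Proof.* Let $U$ be uniform. There is a unique polynomial of degree at most 13 whose moments on $[0,1]$ are the real numbers $\mathbb E(U+\mathrm i\sqrt\tau\zeta)^j$, $0\le j\le13$. It depends continuously on $\tau$ and equals 1 at $\tau=0$. For a small fixed $\tau$ it is therefore the density of a random variable $W_0$. Since $\mathbb E(\zeta'+\mathrm i\zeta)^j=0$ for $j\ge1$, the variables $W_0+\sqrt\tau\zeta'$ and $U$ have the same first 13 moments.

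Keep $\lceil M/2\rceil$ of the uniform variables, and let $f$ be the density of their sum. Split them into 14 nearly equal groups. The density $f_j$ of each group sum is unimodal, and it is bounded by $CM^{-1/2}$ by Fourier inversion. Hence $\|f_j'\|_1\le CM^{-1/2}$ and
$$\|f^{(14)}\|_1\le\prod_{j=1}^{14}\|f_j'\|_1\le CM^{-7}.$$
Replace the other $\lfloor M/2\rfloor$ variables, one at a time, by independent copies of $W_0+\sqrt\tau\zeta'$. By (9), each replacement changes the law by at most $CM^{-7}$. □

### B.2 The background masks a block

**Lemma B.2.** *In the setting of Proposition 4.1, select one block and fix the parameters of all the others. There are $\sigma^2\ge n/C$ and a random vector $Y^\circ$ with the following property. For every parameter $\vartheta\in D$ of the selected block, $Y$ is within total variation $Cn^{-6}$ of*
$$\sum_{e\text{ in the block}}(L_e-x_e+\sigma\zeta_e)v_e+Y^\circ .$$
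*The summands are independent, and neither $\sigma$ nor the law of $Y^\circ$ depends on $\vartheta$. The constant $C$ depends only on $g$ and $\delta$.*

*Proof.* Assign $m=\lfloor\delta n/(2g^2)\rfloor$ pairs of background banks to each entry of the block, using no bank twice. Consider a pair $(i',j')$ assigned to $e=(i,j)$, and put
$$U=L_{i'j'},\qquad A=L_{ij'}+U,\qquad B=L_{i'j}+U .$$
The three entries involved lie outside all blocks, and different pairs involve different entries. Their contribution to $Y$ is
$$Av_{ij'}+Bv_{i'j}-Uv_{ij}.$$

Call the pair *good* if $0<U<1$, $A>1$ and $B>1$. On this event all three entries are positive, and by (3) the density of $(U,A,B)$ is $\frac14e^{-A-B}$. So a pair is good with probability $e^{-2}/4>1/30$. Given that it is good, $U$ is uniform on $(0,1)$ and independent of $(A,B)$.

Except with probability $Ce^{-n/C}$, every $e$ has at least $M=\lfloor m/40\rfloor$ good pairs. Select the first $M$ for each $e$. Condition on which pairs are good, on all values of $A$ and $B$, on the unselected values of $U$, and on all remaining entries outside the block. The selected values of $U$ are then independent and uniform. Up to the exceptional probability, this gives
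$$Y=\sum_e(L_e-\Sigma_e)v_e+Y',$$
where each $\Sigma_e$ is a sum of $M$ independent uniform variables. The variables $L_e$, $\Sigma_e$ and $Y'$ are all independent, and the law of $Y'$ does not depend on $\vartheta$.

Apply Lemma B.1 to each $\Sigma_e$, and put $Y^\circ=Y'+\sum_e(x_e-W_e)v_e$. The vector $\sum_ex_ev_e$ does not depend on $\vartheta$, because the arrays in $D$ have common expected totals. □

### B.3 Proof of Proposition 4.1

Change the prior from $\pi^0$ to $\pi^1$ one block at a time. By the triangle inequality it suffices to bound the effect of one change by the bracket in (4). We may condition on the parameters of the other blocks, as these are independent of the selected one.

Total variation does not increase under a common random transformation. By Lemma B.2, at a cost of $CTn^{-6}$ we may therefore suppose that we observe $T$ independent copies of each of the $g^2$ variables $L_e-x_e+\sigma\zeta_e$.

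*One observation.* Let $\sigma_e^2$ be the variance of entry $e$ at a fixed reference array in $D$. Define $h_r=h_{r,e}(\vartheta)$ by
$$\sum_{r\ge0}h_rt^r=e^{-\sigma_e^2t^2/2}\,\mathbb Ee^{t(L_e-x_e)}=\exp\Big(\frac{\kappa_2-\sigma_e^2}2t^2+\sum_{r\ge3}\frac{\kappa_r}rt^r\Big).$$
Then $h_0=1$ and $h_r=0$ for $0<r<d$. For $r\le13$, the coefficient $h_r$ is a polynomial of degree at most 6 in $\kappa_2,\dots,\kappa_{13}$, and it is bounded on $D$.

Write $\varphi_\omega$ for the $N(0,\omega^2)$ density. The signed density $\sum_{r\le13}(-1)^rh_r\varphi_{\sigma_e}^{(r)}$ has the same moments as $L_e-x_e$ up to order 13. Convolve both with $\varphi_\sigma$ and apply (9). Uniformly on $D$, the density of $L_e-x_e+\sigma\zeta_e$ is within $C\sigma^{-14}\le Cn^{-7}$ in $L^1$ of
$$\varphi_{\omega_e}(y)\big(1+G_e(y;\vartheta)\big),\qquad G_e(y;\vartheta)=\sum_{r=d}^{13}h_r\,\omega_e^{-r}\,\mathrm{He}_r(y/\omega_e).$$
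Here $\omega_e^2=\sigma^2+\sigma_e^2$, and $\mathrm{He}_r$ is the monic Hermite polynomial. Under $\varphi_{\omega_e}$, the function $G_e$ has mean zero and second moment
$$\sum_{r=d}^{13}r!\,h_r^2\,\omega_e^{-2r}\le Cn^{-d}.$$

*All observations.* Making this replacement in all $g^2T$ factors changes the joint density in $L^1$ by at most $(1+Cn^{-7})^{g^2T}-1$, which is $O(Tn^{-7})$ for $T\le n^6$. Index the observations by $\alpha$. Relative to a product Gaussian measure that does not depend on $\vartheta$, the resulting signed density is
$$\prod_\alpha(1+G_\alpha)=\sum_{\mathcal S}\prod_{\alpha\in \mathcal S}G_\alpha ,$$
where $\mathcal S$ ranges over all sets of observations.

For fixed values of the observations, each term with $|\mathcal S|\le k$ belongs to $\mathcal P_k$ as a function of $\vartheta$. These terms have the same integral under $\pi^0$ and $\pi^1$, so they cancel in the difference of the two mixtures.

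The remaining terms are orthogonal under the Gaussian measure. For every $\vartheta\in D$, the squared $L^2$ norm of their sum is at most
$$\sum_{j>k}\binom{g^2T}{j}(Cn^{-d})^j\le\sum_{j>k}\frac{(Cg^2T/n^d)^j}{j!}.$$
The $L^1$ norm is at most the $L^2$ norm, and the bound is preserved by averaging over $\vartheta$. Since total variation is half the $L^1$ distance, adding the approximation errors gives the bracket in (4). □
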